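# Short Proofs of Identification in Simultaneous Binary Response Models with Factor Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan, Maurel and Zhang (2023) show that a linear factor structure point identifies a triangular system of two binary equations. We prove their main theorem with a single Wald ratio. The proof differentiates nothing and does not use the density of any unobservable. We also reprove their second theorem, on models with measurements of the factor, from one functional equation. This replaces an appeal to the Schennach–Hu theorem and three rounds of deconvolution, and it shows that one measurement suffices, even when all shocks are normal. Both original statements omit support and monotonicity conditions that their proofs use. We state these conditions and show by example that they cannot be dropped.

## 1 Introduction

Factor structures are a common way to restrict the dependence between unobservables without choosing a parametric distribution for them. Khan, Maurel and Zhang (2023), henceforth KMZ, study what such a restriction delivers when both the outcome and the treatment are binary. In their baseline model, the outcome shock $U$ and the selection shock $V$ satisfy
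$$U=\gamma_0V+\Pi, \tag{1.1}$$
with $\Pi$ independent of $V$. Their main theorem identifies $\gamma_0$ and all coefficients of the outcome equation, even if every regressor in that equation is discrete.

This paper gives a simpler proof. KMZ write the choice probabilities as integrals against the density of $V$ and differentiate them. They then divide by that density, itself recovered by differentiation, and match the resulting functions across treatment arms. We show that these functions never have to be recovered. A structure with a wrong parameter must overstate, or understate, the probability of success throughout some small region. One Wald ratio, computed from two covariate values in that region, then refutes it. The original proof is already short, and the rank condition plays the same role in ours. What we remove is its calculus, together with the smoothness that the calculus requires.

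The same idea of comparing two structures saves more in KMZ's extended model,
$$U=\gamma_0W+\eta_1,\qquad V=W+\eta_2, \tag{1.2}$$
in which two noisy measurements of $W$ are observed. Their proof invokes the errors-in-variables theorem of Schennach and Hu (2013) and then deconvolves three times. Ours evaluates one identity between characteristic functions at a few arguments. It needs no non-normality or moment conditions, and it uses the second measurement only to find that measurement's own loading. We know of no proofs of either theorem other than those of KMZ.

Read literally, both of KMZ's statements are false, because their proofs divide by a density and invert a distribution function without listing the conditions that permit this. We prove the full conclusions under weak forms of those conditions, and we add no others.

Section 2 states the main theorem and relates the argument to earlier work. Section 3 treats the extended model, and Section 4 concludes. The two theorems, numbered as in KMZ, are proved in Appendices A and B. Appendix C contains the counterexamples.

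*Notation:* $\mathbf 1\{\cdot\}$ is an indicator. A subscript or superscript $0$ marks an object of the true structure, and the same symbol without it refers to a competing structure. Supports are closed sets.

## 2 Triangular Binary Model with One Idiosyncratic Shock

### 2.1 Set-up and Main Result

The model consists of (1.1) and
$$Y_1=\mathbf 1\{Z_1'\lambda_0+Z_3'\beta_0+\alpha_0Y_2>U\},\qquad Y_2=\mathbf 1\{X>V\}. \tag{2.1}$$
Here $X$ is a linear index in $(Z_1,Z_2)$ which, following KMZ, we treat as observed. Let $R=(Z_1,Z_3)$, with values $r=(z_1,z_3)$, and let $S$ be the support of $(R,X)$. The first coordinate of $\lambda$ is normalized to one, and the subscript $-1$ deletes a first coordinate. The parameter $\theta=(\alpha,\gamma,\lambda_{-1},\beta)$ has dimension $d=\dim Z_1+\dim Z_3+1$.

With $F$ the distribution function of $\Pi$, define
$$I_\theta(y,r,x)=z_1'\lambda+z_3'\beta+\alpha y-\gamma x,\qquad g=F\circ I_\theta,\qquad g_0=F_0\circ I_{\theta_0}.$$
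Thus $g(y,r,v)$ is the probability of success under treatment $y$ for a unit with $R=r$ and $V=v$. In this notation, KMZ assume the following.

**A1** The first coordinate of $\lambda_0$ is one, and $\theta_0$ lies in a compact subset of $\mathbb R^d$.

**A2** $V$ and $\Pi$ are continuously distributed, and $V$, $\Pi$ and $(Z_1,Z_2,Z_3)$ are mutually independent.

**A3** $X$ has an absolutely continuous density, bounded above and away from zero on compact subsets of its support.

**A4** There are points $p_l=(1,r_l,x_l)$ and $q_l=(0,\tilde r_l,\tilde x_l)$, with $(r_l,x_l)$ and $(\tilde r_l,\tilde x_l)$ in $S$, such that
$$I_{\theta_0}(p_l)=I_{\theta_0}(q_l)=:\tau_l,\qquad l=1,\dots,d.$$
Moreover, the $d\times d$ matrix $\mathcal M$ whose $l$th column is $p_l-q_l$, with the first coordinate of $z_1$ deleted, is nonsingular.

The equations $I_\theta(p_l)=I_\theta(q_l)$, $l=1,\dots,d$, are linear in $\theta$. Their coefficient matrix is $\mathcal M'$, up to the order and signs of its columns. So A4 says that $\theta_0$ is their only solution.

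The two conditions that KMZ use without listing are these.

**A5** Every neighborhood of each $(r_l,x_l)$ and each $(\tilde r_l,\tilde x_l)$ contains two points $(r,a),(r,b)\in S$ with $P(a\le V<b)>0$.

**A6** The support of $\Pi$ is an interval, and $\tau_1,\dots,\tau_d$ lie in its interior.

A *structure* is a value of $\theta$ together with a law for $(V,\Pi)$ that satisfies A2 and gives $\Pi$ an interval support. In every structure, therefore, $F$ takes each value in $(0,1)$ exactly once. A competing structure need not satisfy the other assumptions. The parameter is *point identified* if every structure that generates the observed distribution has $\theta=\theta_0$.

Write
$$P^{1y}(r,x)=P(Y_1=1,Y_2=y\mid R=r,X=x),\qquad Q^y(r,x)=P(Y_2=y\mid R=r,X=x).$$
By A2, $U$ and $V$ have no atoms, so the model makes these functions continuous. The data therefore determine them at every point of $S$.

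**Remark 2.1.** KMZ's proof rests on the equivalence
$$\frac{\partial_xP^{11}(r,x)}{f_V(x)}+\frac{\partial_xP^{10}(\tilde r,\tilde x)}{f_V(\tilde x)}=0\iff I_{\theta_0}(1,r,x)=I_{\theta_0}(0,\tilde r,\tilde x), \tag{2.2}$$
applied at the points of A4. To read a derivative in $x$ from the data, $(r,x)$ must be a limit of other points $(r,x')\in S$. To divide by $f_V(x)$, the distribution function of $V$ must have a positive derivative at $x$. Together these requirements imply A5. The forward implication in (2.2) treats the distribution function of $\Pi$ as strictly increasing. A6 is a weaker form of that requirement, which allows bounded support.

**Remark 2.2.** A5 is a condition on observables: near the matched points, the instrument moves the propensity score. It holds whenever $X$ is continuously distributed given $R$ and $V$ has full support.

**Theorem 2.1.** *If A1–A6 hold, then $\theta_0$ is point identified.*

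The proof is in Appendix A. It uses neither A3 nor compactness. It also applies when $V$ and $\Pi$ have continuous distribution functions but no densities.

### 2.2 Connection with Earlier Arguments

The proof uses the ratio
$$\frac{P^{1y}(r,b)-P^{1y}(r,a)}{Q^y(r,b)-Q^y(r,a)},$$
which is the mean potential outcome of the compliers when $X$ moves from $a$ to $b$. This fact comes from the literature on local average treatment effects (Imbens and Angrist, 1994; Imbens and Rubin, 1997; Abadie, 2002), and we rederive it in a line. Its limit as the window $[a,b)$ shrinks is a local instrumental variable in the sense of Heckman and Vytlacil (2005). KMZ point out that (2.2) can be read in this way.

Matching a treated point with an untreated point of equal index is the idea of Vytlacil and Yildiz (2007). Finite differences appear in their work and in Chen, Khan and Tang (2022), where the two treatment arms are compared over the same window. That comparison is not available under A4, because $x_l$ and $\tilde x_l$ generally differ. The two windows then cover different parts of the distribution of $V$, and the two ratios need not agree even at the true parameter. KMZ deal with this by shrinking each window to a point, which is why derivatives and $f_V$ enter their proof.

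We instead hold one window fixed and compare two structures on it. Only an inequality is needed, so the distribution of $V$ within the window does not matter.

## 3 Extended Factor Structure with Measurements

Now replace (1.1) by (1.2), and suppose that we also observe
$$Y_3=\nu_0W+\eta_3,\qquad Y_4=\sigma_0W+\eta_4, \tag{3.1}$$
where $W,\eta_1,\dots,\eta_4$ are mutually independent and $\nu_0\ne0$. KMZ use weak inequalities in this version of (2.1), which changes nothing because ties have probability zero. In this section $F$ is the distribution function of $\eta_1$, and the last argument of $I_\theta$ and $g$ is a value of $W$. We assume the following.

**M1** The first coordinate of $\lambda_0$ is one. The vector $(W,\eta_1,\eta_2,\eta_3)$ is independent of $(Z_1,Z_2,Z_3)$. The shocks $\eta_1,\eta_2$ are continuously distributed, and $W$ is not constant.

**M2** $\gamma_0\neq0$, and the support of $X$ given $R$ is $\mathbb R$.

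**M3** The characteristic functions of $\eta_2$ and $\eta_3$ have no zeros. That of $W$ is nonzero on a dense set.

**M4** The matching and rank conditions of A4 hold for some points $p_l=(1,r_l,w_l)$ and $q_l=(0,\tilde r_l,\tilde w_l)$, with $r_l$ and $\tilde r_l$ in the support of $R$.

**M5** Either (i) $W$ has support $\mathbb R$, or (ii) all $w_l$ and $\tilde w_l$ lie in the support of $W$, and A6 holds with $\eta_1$ in place of $\Pi$.

M1–M4 follow from KMZ's Assumptions B0–B7. We have dropped their non-normality condition B2 and their moment condition B3. Of their density condition B6 we keep only the nondegeneracy of $W$.

M5 covers both ways of completing their statement. Case (i) is the full support that they mention when discussing the theorem. Case (ii) corresponds to their proof, which divides by $f_W$ at the matched points and inverts the distribution function of $\eta_1$. Competing structures are required only to satisfy M1–M3 and, in case (ii), to give $\eta_1$ an interval support.

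**Theorem 3.1.** *If (1.2), (2.1), (3.1) and M1–M5 hold, then $(\theta_0,\nu_0,\sigma_0)$ is point identified. Moreover, $(\theta_0,\nu_0)$ is point identified without observing $Y_4$.*

The proof, in Appendix B, draws on three known ideas. First, an instrument with full support reveals the joint distribution of the selection shock, the measurements and one potential outcome, as in Carneiro, Hansen and Heckman (2003). So $V$ itself serves as a measurement of $W$.

Second, a potential outcome is a further, binary, measurement of $W$. That a binary third measurement can suffice is known from Hu and Schennach (2008); see also Hu (2017). Here it identifies $\nu_0$ by one substitution, with no operator theory. This is why we avoid the non-normality conditions that arise with two measurements and an unknown loading (Reiersøl, 1950; Schennach and Hu, 2013; Lewbel, 2022).

Third, once the loading is known, the distribution of $W$ is unique up to location by the argument of Kotlarski (1967). Evdokimov and White (2012) treat characteristic functions with zeros, and Hu (2025) likewise finds loadings first, in his case from third moments. We include the few lines that are needed and invoke none of these results.

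## 4 Conclusion

Both of KMZ's identification theorems can be proved without reconstructing any distribution. In the baseline model, a false structure is refuted by the choice probabilities at two covariate values. In the extended model, the two binary equations already carry two measurements of the factor, so one external measurement is enough. Our arguments establish uniqueness only. For estimation, the explicit formulas of KMZ remain useful.

## Appendix A. Proof of Theorem 2.1

Suppose that a structure with $\theta\ne\theta_0$ generates the data. By A4, $I_\theta(p_l)\ne I_\theta(q_l)$ for some $l$. The function $g_0$ equals $F_0(\tau_l)$ at both $p_l$ and $q_l$. This value lies in $(0,1)$ by A6, so $F$ takes it only once. Hence $g\ne g_0$ at one of the two points, which we call $(y,r^*,x^*)$. By continuity, there are a constant $c$ and a ball around $(r^*,x^*)$ on which one of $g(y,\cdot)$ and $g_0(y,\cdot)$ stays above $c$ and the other stays below $c$.

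Choose $(r,a)$ and $(r,b)$ in this ball as in A5. Raising $X$ from $a$ to $b$ switches $Y_2$ from $0$ to $1$ exactly when $a\le V<b$. A unit with $R=r$ and $Y_2=y$ has $Y_1=1$ exactly when $\Pi<I_\theta(y,r,V)$. By the independence in A2,
$$\frac{P^{1y}(r,b)-P^{1y}(r,a)}{Q^y(r,b)-Q^y(r,a)}=E\big[g(y,r,V)\mid a\le V<b\big],$$
where the denominator is nonzero by A5. The same equation holds with $g_0$ and the true law of $V$. The left side is fixed by the data, while the right side is above $c$ in one structure and below $c$ in the other. This is a contradiction. ∎

## Appendix B. Proof of Theorem 3.1

We use three textbook facts:

- A finite complex measure on $\mathbb R$ is determined by its Fourier transform. It is also determined by its values on all left half-lines, or on all right half-lines.
- A continuous homomorphism from $\mathbb R$ to the unit circle has the form $s\mapsto e^{ims}$ with $m$ real.
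- A random variable whose characteristic function has modulus one near the origin is constant.

For $y\in\{0,1\}$ and $r$ in the support of $R$, let $D_{y,r}=\mathbf 1\{\eta_1<I_\theta(y,r,W)\}$, so that $E[D_{y,r}\mid W]=g(y,r,W)$. Given $(R,X)=(r,x)$, the means of $Y_2e^{itY_3}$, $Y_1Y_2e^{itY_3}$ and $Y_1(1-Y_2)e^{itY_3}$ are, respectively,
$$E[e^{itY_3}\mathbf 1\{V<x\}],\qquad E[D_{1,r}e^{itY_3}\mathbf 1\{V<x\}],\qquad E[D_{0,r}e^{itY_3}\mathbf 1\{V\ge x\}].$$
These are continuous in $(r,x)$, so by M2 the data determine them for every such $r$ and all real $x$.

Let $D$ stand for the constant $1$ or for any $D_{y,r}$. By the first fact, the data determine
$$E[De^{isV+itY_3}]=\psi_D(s+\nu t)\,\phi_2(s)\,\phi_3(t),\qquad \psi_D(u):=E[De^{iuW}],$$
where $\phi_j$ is the characteristic function of $\eta_j$. Any structure that generates the data therefore satisfies
$$\psi_D(s+\nu t)=\psi^0_D(s+\nu_0t)\,A(s)\,B(t)\qquad\text{for all }s,t\text{ and }D. \tag{B.1}$$
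Here $A=\phi_2^0/\phi_2$ and $B=\phi_3^0/\phi_3$. By M3 they are well defined and continuous, and $A(0)=B(0)=1$.

**Step 1: $\nu=\nu_0$.** Put $s=-\nu t$ in (B.1), and divide by the same equation for $D=1$, whose left side is one. This gives
$$\psi_D^0(u)=\psi_D(0)\,\psi_1^0(u),\qquad u=(\nu_0-\nu)t.$$
If $\nu\ne\nu_0$, this holds for every $u$. Uniqueness of Fourier transforms then makes each $g_0(y,r,W)$ almost surely constant. By continuity,
$$w\mapsto g_0(1,r_1,w)=F_0\big(\tau_1-\gamma_0(w-w_1)\big)$$
is constant on the support of $W$. Since $\gamma_0\ne0$, this is impossible under M5(i). Under M5(ii), the function equals $F_0(\tau_1)$ only at $w_1$, while the support contains $w_1$ and at least one other point. Hence $\nu=\nu_0$.

**Step 2: $A(s)=e^{ims}$ for some real $m$.** Evaluate (B.1) with $D=1$ at $(s,t)$ and at $(s+\nu t,0)$. The left sides agree, so
$$\psi_1^0(s+\nu t)\,\big[A(s)B(t)-A(s+\nu t)\big]=0.$$
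By M3 and continuity, the bracket vanishes everywhere. Setting $s=0$ gives $B(t)=A(\nu t)$. As $\nu\ne0$, it follows that $A(s+u)=A(s)A(u)$ for all $s$ and $u$. Since $A(-s)=\overline{A(s)}$, we also have $|A|=1$, and the second fact applies.

**Step 3: $\theta=\theta_0$.** At $t=0$, (B.1) now reads $e^{-ims}\psi_D(s)=\psi_D^0(s)$. For $D=1$, this says that $W-m$ in the competing structure has the true law of $W$. For $D=D_{y,r}$, it then says that $g(y,r,w+m)=g_0(y,r,w)$ almost everywhere under that law. Put $G=F(\cdot-\gamma m)$. By continuity,
$$G\big(I_\theta(y,r,w)\big)=F_0\big(I_{\theta_0}(y,r,w)\big)\qquad\text{for all $w$ in the true support of }W. \tag{B.2}$$

Under M5(ii), (B.2) gives $G(I_\theta(p_l))=F_0(\tau_l)=G(I_\theta(q_l))$, and $G$ takes this value only once.

Under M5(i), adding the same $u$ to $w_l$ and $\tilde w_l$ keeps the true indices equal. So (B.2) gives $G(I_\theta(p_l)-\gamma u)=G(I_\theta(q_l)-\gamma u)$ for all $u$. Here $\gamma\ne0$, and a distribution function has no nonzero period.

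In both cases $I_\theta(p_l)=I_\theta(q_l)$ for every $l$, and M4 yields $\theta=\theta_0$. We have not used $Y_4$, so the second claim of the theorem is proved.

**Step 4: $\sigma=\sigma_0$.** Steps 2 and 3 show that $|\phi_3|=|\phi_3^0|$ and $|\psi_1|=|\psi_1^0|=:\rho$. Equate the moduli of the two characteristic functions of $(Y_3,Y_4)$ at $(u/\nu,t)$, and cancel $|\phi_3(u/\nu)|$:
$$\rho(u+\sigma t)\,|\phi_4(t)|=\rho(u+\sigma_0t)\,|\phi_4^0(t)|.$$
Maximizing each side over $u$ gives $|\phi_4(t)|=|\phi_4^0(t)|$, which is positive for small $t$. Taking $u=-\sigma t$ then gives $\rho((\sigma_0-\sigma)t)=1$ for all small $t$. Since $W$ is not constant, the third fact forces $\sigma=\sigma_0$. ∎

## Appendix C. Non-identification without the Unlisted Conditions

Let $Z_1$ be Bernoulli$(1/2)$, and let $X=Z_2$ be standard normal and independent of $Z_1$. There is no $Z_3$, so $d=2$. Let $V$ be uniform on $[0,1]$ and let $\gamma=1$.

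For any $\alpha$ and any continuously distributed $\Pi$ independent of these variables, A1–A4 hold. For A4, take $p_1=(1,0,\alpha)$, $p_2=(1,1,\alpha+1)$ and $q_1=q_2=(0,0,0)$, which give $\det\mathcal M=1$. Because $Z_1-V\in[-1,1]$, the observed distribution depends on $(\alpha,F)$ only through
$$F(u)\quad\text{and}\quad F(\alpha+u),\qquad -1\le u\le1. \tag{C.1}$$

**A5 cannot be dropped.** Let $\alpha_0=3$ and $F_0=\Phi$, the standard normal distribution function. Let $\alpha=4$, and let $F(u)$ equal $\Phi(u)$ for $u\le1$, equal $\Phi(u-1)$ for $u\ge3$, and be linear in between. Both distribution functions are strictly increasing, so both structures satisfy A1–A4 and A6. They agree on (C.1), so they generate the same data.

**A6 cannot be dropped.** Let $\alpha_0=1/2$, and let $\Pi$ be uniform on $[-11,-10]\cup[10,11]$. Then A4 and A5 hold with
$$p_1=(1,0,\tfrac34),\quad q_1=(0,0,\tfrac14),\qquad p_2=(1,0,\tfrac14),\quad q_2=(0,1,\tfrac34).$$
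Both functions in (C.1) equal $1/2$ whenever $|\alpha|\le8$, so all these values of $\alpha$ generate the same data.

**M5 cannot be dropped.** In either example, give $W$ the law of $V$ and $\eta_1$ the law of $\Pi$. Let $\eta_2,\eta_3,\eta_4$ be standard normal and independent of each other and of everything else, and let $\nu=\sigma=1$. Then M1–M4 hold, as do KMZ's B0–B7. The observed distribution again depends on $(\alpha,F)$ only through (C.1), so $\alpha_0$ is not identified.
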